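# Hybrid Direct–Indirect Quantization Is Optimal up to Logarithms for I.I.D. Minibatch Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

A minibatch gradient can be compressed *directly*, by quantizing coordinates of the sum, or *indirectly*, by quantizing the signals of each sample. We prove that, up to logarithmic factors in the rate, no other method improves on a combination of the two. Let $L$ samples be drawn independently from a known distribution on a finite training set, with arbitrary per-sample gradients. Suppose some quantizer of expected length $b\ge1$ bits has mean squared error $D$. Then a *hybrid* quantizer, which sends one label per sample and some rounded sums, has error at most $D+\eta V$ with $O(b\log^8(L/\eta))$ bits, where $V$ is the variance of the minibatch gradient. The factor does not depend on the dimension, the model or the distribution. For fixed $\eta\le 1/2$ it improves to $(\log L)^{2+o(1)}$, and $(\log L)^{1-o(1)}$ is necessary. We extend the result to interactive protocols, to Fisher information and, with logarithmic dependence on the dimension, to exactly unbiased quantizers. We do not claim that the quantizers can be designed efficiently.

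## 1 Introduction

The cost of data-parallel training is often dominated by the exchange of stochastic gradients (SG). Each SG is an average of per-sample gradients, so quantization can be applied on either side of the summation:

1. *Direct quantization.* The worker forms the sum and rounds its coordinates, in the standard basis (Alistarh et al. 2017) or along principal components (Yu et al. 2018). The cost grows with the number of coordinates and depends little on the batch size.
2. *Indirect quantization.* The worker describes each sample, and the receiver forms the sum. For a dense layer it suffices to send the forward and backward signals (Xie et al. 2016). Abdi and Fekri (2020) quantize these signals in their indirect SG quantization (ISGQ). The cost grows with the batch size and can be far below the number of parameters.

Systems such as Poseidon choose between sending factors and sending gradients layer by layer (Zhang et al. 2017). An encoder has many other options, however. It can exploit nonlinear structure of the sum, as low-rank methods do (Vogels, Karimireddy, and Jaggi 2019), or arrange for the errors of different samples to cancel. This paper determines, up to logarithms, how much all such options can gain.

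**Contribution.** We consider i.i.d. batches from a known distribution, squared error and expected code length. In this setting every quantizer is matched by a hybrid of the two methods above, at the price of a polylogarithmic factor in rate and a small additive error (Theorem 1). No sparsity, low rank, Gaussianity or independence of the forward and backward signals is assumed. A greedy procedure finds the hybrid. Both of its parts are needed, and a nearly logarithmic loss is unavoidable (§5).

The main step is an inequality for sums of random vectors (Theorem 3). A message of $b$ nats can explain $2Lb$ units of the variance of a sum of $L$ independent 1-subgaussian vectors. We show that if the summands are i.i.d. and the sum has covariance at most the identity, the factor $L$ drops to a power of $\log L$, apart from a small additive error.

Earlier optimality results treat particular sources, such as Euclidean balls (Mayekar and Tyagi 2020; Albasyoni et al. 2020) or products of separately encoded Gaussian matrices (Ordentlich and Polyanskiy 2024). The Fisher information bounds of Barnes, Han, and Özgür (2020) are general. They use one-dimensional tails of the score, and their subgaussian bound incurs the factor $L$ that we remove.

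Theorem 1 is also an inverse sumset theorem: if a random sum is compressible, then outside a subspace of small dimension each summand is compressible. The closest result we know is that of Cohen and Zakharov (2025) for Shannon entropy in $\mathbb F_2^n$, with constants depending on the accuracy and the number of summands. Hochman (2015) treats $\mathbb R^d$ with $d$ fixed. Milman and Pisier (1987) prove related statements for convex bodies, which concern all convex combinations and not a typical random sum. Gaussian representations of subgaussian vectors (van Handel 2025; Hua, Song, and Tudose 2026) are close in spirit to our proof, but applied to the sum they also lose the factor $L$.

## 2 Problem Statement and Motivation

Let $\Omega$ be a finite training set with a sampling distribution $p$ of full support. Let $g:\Omega\to\mathbb R^d$ be the per-sample gradient at the current parameters. The batch $\boldsymbol\omega=(\omega_1,\dots,\omega_L)$ is i.i.d. with law $p$. For a function $f$ on $\Omega$, write $\Sigma f=\sum_k f(\omega_k)$. The SG is $Z/L$, where $Z=\Sigma g$, and we work with $Z$.

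We write $|\cdot|$ for the Euclidean norm and $\|Y\|^2=\mathbb E|Y|^2$, and we put $V=\|Z-\mathbb EZ\|^2$. Entropy $H$ and mutual information $I(\cdot\,;\cdot)$ are in nats. The letter $C$ denotes universal constants.

A *quantizer* encodes the batch with a prefix code and decodes an estimate $\hat Z$. It may use private and shared randomness, and it may be designed for $p$ and $g$. Its *rate* is the expected number of bits. If $M$ consists of the codeword and the shared randomness, rate $b$ implies $I(\boldsymbol\omega;M)\le b$. Whatever the decoder, the mean squared error (MSE) is at least
$$D_M=\|Z-\mathbb E[Z\mid M]\|^2 .$$
We will compete with every random variable $M$ that satisfies $I(\boldsymbol\omega;M)\le b$.

The construction is motivated by the following observation:

*If no direction is worth sending directly, the residual of the sum has small covariance. If no question about a single sample is worth answering, the residual of each sample is subgaussian. So it suffices to show that these two properties together make the residual sum hard to compress.*

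## 3 Hybrid SG Quantization

**Definition (Hybrid Quantizer).** Fix a label map $q$ on $\Omega$, codewords $c(\cdot)\in\mathbb R^d$, real functions $f_1,\dots,f_r$ on $\Omega$, and vectors $v_1,\dots,v_r\in\mathbb R^d$. The message has two parts.

- The *indirect part* is the sequence $q(\omega_1),\dots,q(\omega_L)$, sent with one prefix code.
- The *direct part* consists of integers $y_1,\dots,y_r$, where $y_j$ is obtained by unbiased random rounding of $\Sigma f_j$ to an adjacent integer. Each $y_j$ is sent separately with an Elias code, using between $1$ and $C+\log_2(1+y_j^2)$ bits.

The decoder outputs
$$\hat Z=\sum_{k=1}^L c(q(\omega_k))+\sum_{j=1}^r y_jv_j. \tag{1}$$
Shared randomness may select one of finitely many such designs.

Throughout, $0<\eta\le1/2$ and
$$\ell=\ln(4L/\eta),\qquad \kappa=\ln(\ell/\eta),\qquad \Lambda=\ell^2\kappa^6\le C\ell^8 .$$

**Theorem 1.** *Let $b>0$ and $I(\boldsymbol\omega;M)\le b$. There is a hybrid quantizer of rate at most $C\Lambda b+1$ with $\mathbb E\hat Z=\mathbb EZ$ and*
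$$\|\hat Z-Z\|^2\le D_M+\eta V .$$

All proofs are in the supplement below.

### Greedy Design

For a label map $q$ and a subspace $\mathcal U\subset\mathbb R^d$, define the residual, distortion and cost by
$$\xi=\Pi_{\mathcal U^\perp}\big(g-\mathbb E[g\mid q]\big),\qquad D=L\|\xi\|^2,\qquad \mathrm{cost}=\dim\mathcal U+LH(q), \tag{2}$$
where $\Pi$ denotes orthogonal projection. Algorithm 1 adds principal components to the greedy tree growing of Riskin and Gray (1991).

**Algorithm 1** Greedy hybrid design

1. Start with $q$ constant and $\mathcal U=\{0\}$.
2. Consider two kinds of moves: add to $\mathcal U$ a unit vector orthogonal to it, or split one cell of $q$ in two.
3. Make the move with the largest decrease in $D$ per unit of added cost.
4. Repeat from step 2 until the target distortion is reached.

**Proposition 2.** *Let $b>0$ and $I(\boldsymbol\omega;M)\le b$. Algorithm 1 can be stopped, with its last move randomized, so that*
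$$\mathbb E[\mathrm{cost}]\le C\ell^2\kappa^5b,\qquad \mathbb E[D]\le D_M+2\eta V .$$

Only the stopping point depends on $M$, $b$ and $\eta$. Thus one nested sequence of designs serves all rates.

### Incompressibility of the Residual

Fix $q$ and let $S=(q(\omega_k))_{k\le L}$. Call $\xi:\Omega\to\mathbb R^d$ *admissible* if it satisfies:

- **A1.** $\mathbb E[e^{\langle u,\xi\rangle}\mid q]\le e^{|u|^2/2}$ for all $u\in\mathbb R^d$. In particular, $\mathbb E[\xi\mid q]=0$.
- **A2.** $\mathbb E[\xi\xi^{\mathsf T}]\preceq \mathrm{Id}/L$.

**Theorem 3.** *If $\xi$ is admissible and $I(\boldsymbol\omega;M\mid S)\le b$, then*
$$\big\|\mathbb E[\Sigma\xi\mid M,S]\big\|\le C\ell\kappa^2\sqrt b+\eta\,\|\Sigma\xi\| .$$

The subgaussian constant of $\Sigma\xi$ can still be of order $\sqrt L$ under A1 and A2, so the theorem does not follow from a subgaussian tail bound for the sum. The proof instead records all $L$ samples in a *single* standard Gaussian vector. Condition A1 lets a sample displace this vector without changing its law. Condition A2 keeps later displacements from erasing earlier ones. A message of $b$ nats explains at most $2b$ units of the variance of a standard Gaussian vector, and polynomial interpolation transfers this bound to $\Sigma\xi$.

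**Computational Complexity.** Once designed, the encoder evaluates $q$ on each sample and accumulates $r$ sums. Finding the best split may take exponential time, and the codebook may be large.

## 4 Application to Distributed Training of Neural Networks

**Dense Layers.** For a dense layer, $g=\delta x^{\mathsf T}$, where $x$ and $\delta$ are the forward and backward signals. Hence $Z=\Delta X^{\mathsf T}$. The indirect part can then be given the product form of ISGQ, with each pair $(\delta_k,x_k)$ quantized jointly.

**Corollary 4.** *Let $g=\delta x^{\mathsf T}$ and $I(\boldsymbol\omega;M)\le b$. There is a quantizer of rate at most $C\Lambda b+1$ and MSE at most $2D_M+\eta V$ whose output is $\widetilde\Delta\widetilde X^{\mathsf T}+\sum_j y_jv_j$. The $k$-th columns of $\widetilde\Delta$ and $\widetilde X$ depend only on the label of sample $k$ and on shared randomness. The $y_j$ are rounded linear functionals of $Z-\widetilde\Delta\widetilde X^{\mathsf T}$.*

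**Many Workers.** Suppose $P$ workers hold independent batches of size $L$, possibly from different distributions. Let their sums be $Z_1,\dots,Z_P$, with variances $V_1,\dots,V_P$.

**Corollary 5.** *Suppose an interactive blackboard protocol uses $b$ bits in expectation, and its transcript yields an estimate of $\sum_iZ_i$ with MSE $D$. Then one hybrid message per worker achieves MSE at most $D+\eta\sum_iV_i$, with total rate at most $C\Lambda b+P$.*

**Statistical Efficiency.** A learner needs messages that respond to unknown departures from the design distribution $p$. Let $\mathcal H\subset L_2(p)$ be the space of centered real functions. Define a symmetric operator $J_M$ on $\mathcal H$ by
$$L\langle f,J_Mf\rangle=\|\mathbb E[\Sigma f\mid M]\|^2 .$$
This quantity is the Fisher information of $M$ in any smooth model through $p$ with score $f$. The uncompressed batch has $J=\mathrm{Id}$.

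**Theorem 6.** *If $I(\boldsymbol\omega;M)\le b$, there is a hybrid message $M'$ of rate at most $C\Lambda b+1$ with $J_{M'}\succeq J_M-\eta\,\mathrm{Id}$.*

One hybrid message therefore matches $M$ for all such models at once.

**Unbiased Quantization.** Standard convergence guarantees for quantized SGD use unbiasedness and the total variance about the true gradient. The next result preserves both. Rate and variance are computed under $p$, while unbiasedness holds for every batch.

**Theorem 7.** *Suppose a quantizer of rate $b\ge1$ satisfies $\mathbb E[\hat Z\mid\boldsymbol\omega]=Z$, and let $0<\epsilon\le1/2$. There is a hybrid quantizer of rate at most $Cb\ln^8(2Ld/\epsilon)$ whose output $\widetilde Z$ satisfies*
$$\mathbb E[\widetilde Z\mid\boldsymbol\omega]=Z,\qquad \|\widetilde Z-\mathbb EZ\|^2\le(1+\epsilon)\,\|\hat Z-\mathbb EZ\|^2 .$$

## 5 Examples and Lower Bounds

Consider one design of the form (1), and let $\mathcal U=\mathrm{span}\{v_j\}$. Projecting the error onto $\mathcal U^\perp$ leaves a sum of i.i.d. terms, each of variance at least $\|\xi\|^2$. Therefore
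$$\mathrm{MSE}\ge L\|\xi\|^2\ge L\big(\|\Pi_{\mathcal U^\perp}g\|^2-\|\mathbb E[g\mid q]\|^2\big). \tag{3}$$
The rate is at least $r+LH(q)$. Both bounds can be averaged over shared randomness.

**Both Parts Are Needed.** Let $g$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$. Without labels, (3) shows that MSE $V/2$ requires $d/2$ bits. Labels give zero error with $L\log_2(2d)+1$ bits.

Now let $g$ be uniform on $\{\pm1\}^d$. Then $\|\mathbb E[g\mid q]\|^2\le2H(q)$ by (4) below. Without a direct part, MSE $V/2$ thus requires $Ld/4$ bits. Direct quantization reaches it with $O(d)$ bits.

**A Logarithm Is Needed.** The factor $\Lambda$ cannot be replaced by a constant.

**Proposition 8.** *Let $g$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$ with $d=\lceil L\ln L\rceil$. Then $Z$ can be sent exactly with $O(L\ln\ln L)$ bits. Every hybrid quantizer with MSE at most $V/2$ has rate $\Omega(L\ln L)$.*

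## 6 Conclusion

For i.i.d. batches from a known distribution, per-sample labels and rounded sums attain the optimal rate–distortion trade-off, up to a polylogarithmic factor in rate and an additive error $\eta V$. For fixed $\eta$, the worst-case factor lies between $(\log L)^{1-o(1)}$ and $(\log L)^{2+o(1)}$. We leave open its exact order, efficient design, and design without knowledge of the distribution.

## Supplement: Proofs

### A. Two Standard Tools

If $\mathbb E[e^{\langle u,Y\rangle}\mid T]\le e^{|u|^2/2}$ for all $u$, then for every random variable $N$,
$$\|\mathbb E[Y\mid N,T]\|^2\le2I(Y;N\mid T). \tag{4}$$
To see this, apply the Donsker–Varadhan inequality to the law of $Y$ given $(N,T)$, with $u=\mathbb E[Y\mid N,T]$, and average (cf. Russo and Zou 2016).

For each $n\ge1$ there is a finitely supported signed measure $\lambda_n$ on $[-\frac12,\frac12]\setminus\{0\}$, of total variation at most $2n$, such that
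$$\int x^i\,d\lambda_n=\mathbf 1\{i=1\}\quad(1\le i\le n),\qquad \Big|\int x^i\,d\lambda_n\Big|\le2n2^{-n}\quad(i>n). \tag{5}$$
Indeed, Bernstein's inequality gives $|\phi'(0)|\le2n\max_{|x|\le1/2}|\phi(x)|$ for polynomials of degree at most $n$. So $\phi\mapsto\phi'(0)/(2n)$ is a finite convex combination of signed point evaluations. Deleting an atom at $0$ does not affect (5). This is the device behind Pisier's K-convexity estimate (Pisier 1989, Ch. 2).

### B. Proof of Theorem 3

Let $\gamma$ be the standard Gaussian law on $\mathbb R^d$. For a function $F$ of the batch, put $\|F\|_M=\|\mathbb E[F\mid M,S]\|$. This is a seminorm, and $\|F\|_M\le\|F\|$.

**Lemma 9.** *Let $\zeta$ be admissible. There are an admissible $\zeta'$ with $\|\zeta'\|\le\|\zeta\|/2$ and a coupling of $\omega\sim p$ with $B,W\sim\gamma$ such that:*

1. *$B$ is independent of $\omega$, and $W$ is independent of $q(\omega)$;*
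2. *$\mathbb E[W\mid\omega]=\nu(\omega)$, where $\nu=(\zeta-\zeta')/2$;*
3. *$\mathbb E\langle u,W-B\rangle^2\le\frac14\mathbb E\langle u,\zeta\rangle^2$ for all $u$.*

*Proof.* Let $(B_t)_{t\le1}$ be a standard Brownian motion independent of $\omega$. Set
$$Y_t=\tfrac t2\zeta(\omega)+B_t,\qquad m_t=\mathbb E[\zeta\mid q,Y_{[0,t]}],$$
$$B=B_1,\qquad W=B+\tfrac12\int_0^1(\zeta-m_t)\,dt,\qquad \zeta'=\int_0^1\mathbb E[m_t\mid\omega]\,dt .$$
The innovations theorem (Fujisaki, Kallianpur, and Kunita 1972) concerns a Brownian motion with a bounded random drift. It states that subtracting the integrated conditional mean of the drift, given the observed past, leaves a standard Brownian motion. Applied within each cell of $q$, it shows that $W\sim\gamma$ given $q$. This proves item 1, and item 2 is immediate. Item 3 follows from Jensen's inequality and $\mathbb E\langle u,\zeta-m_t\rangle^2\le\mathbb E\langle u,\zeta\rangle^2$.

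For convex $\varphi$, Jensen's inequality gives
$$\mathbb E[\varphi(\zeta')\mid q]\le\int_0^1\mathbb E[\varphi(m_t)\mid q]\,dt\le\mathbb E[\varphi(\zeta)\mid q],$$
so $\zeta'$ is admissible. Finally, (4) and the capacity bound for the Gaussian channel give
$$\|m_t\|^2\le2I(\zeta;Y_{[0,t]}\mid q)\le\tfrac t4\|\zeta\|^2 .$$
Hence $\|\zeta'\|\le\|\zeta\|/2$. ∎

**Lemma 10.** *In the setting of Lemma 9, let $s=\sqrt L\|\zeta\|$ and suppose $I(\boldsymbol\omega;M\mid S)\le b$. For all integers $n,n'\ge1$,*
$$\|\Sigma\nu\|_M\le13nn'\big(\sqrt b+2^{-n'}s\big)+3n2^{-n}\sqrt L\,s .$$

*Proof.* **Step 1: a Gaussian Markov chain.** Let $a\le2n$ be the total variation of $\lambda_n$. Draw $\rho\sim|\lambda_n|/a$ and $B'\sim\gamma$, independently of each other and of $(\omega,B,W)$. Put $z=(\omega,\rho)$ and
$$N^-=\rho B+\sqrt{1-\rho^2}\,B',\qquad N^+=\rho W+\sqrt{1-\rho^2}\,B'.$$
Then $N^-\sim\gamma$ is independent of $z$. Also $N^+\sim\gamma$ is independent of $(q(\omega),\rho)$, which we call the *tag* of $z$.

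An *update* of a state $x$ with input $z$ has two stages. First draw $y$ from the law of $N^-$ given $N^+=x$, without using the input. Then draw the new state from the law of $N^+$ given $N^-=y$ and $z$.

Start from $\Gamma_0\sim\gamma$ and apply updates with i.i.d. inputs distributed as $z$, obtaining $\Gamma_1,\dots,\Gamma_L$. At each update, the triple ($y$, input, new state) has the law of $(N^-,z,N^+)$. The same holds conditionally on the tags, with $(N^-,z,N^+)$ conditioned on the current tag. Indeed, if the old state has conditional law $\gamma$, then so does $y$, and $y$ is conditionally independent of the input. By induction,
$$\Gamma_L\sim\gamma\ \text{ conditionally on the tags of all inputs.} \tag{6}$$

Without conditioning on tags, the old and new states are i.i.d. given $y$. So the transition operator $\mathsf P$ is self-adjoint on $L_2(\gamma)$, with $0\preceq\mathsf P\preceq\mathrm{Id}$. For $f=\langle u,\cdot\rangle$, Lemma 9 and $|\rho|\le\frac12$ give
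$$\langle f,(\mathrm{Id}-\mathsf P)f\rangle=\mathbb E\,\mathrm{Var}(f(N^+)\mid N^-)\le\mathbb E\langle u,N^+-N^-\rangle^2\le\tfrac1{16}\mathbb E\langle u,\zeta\rangle^2 .$$
The spectral theorem gives $\mathrm{Id}-\mathsf P^j\preceq j(\mathrm{Id}-\mathsf P)$, which is the Markov type inequality of Ball (1992). For $j\le L$, condition A2 now yields
$$\tfrac12\mathbb E\langle u,\Gamma_j-\Gamma_0\rangle^2\le\tfrac L{16}\mathbb E\langle u,\zeta\rangle^2\le\tfrac1{16}|u|^2 .$$
The matrix $A_j=\mathbb E[\Gamma_j\Gamma_0^{\mathsf T}]$ is symmetric by reversibility. We conclude that
$$A_j\succeq\tfrac{15}{16}\mathrm{Id},\qquad \|\Gamma_j-\Gamma_0\|\le s. \tag{7}$$

From now on, feed the inputs $z_1,\dots,z_L$ in a uniformly random order and call the final state $\Gamma$. Property (6) persists. Since $\Gamma_0$ is centered and independent of the inputs, (7) gives
$$\|\mathbb E[\Gamma\mid z_1,\dots,z_L]\|\le s. \tag{8}$$

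**Step 2: the effect of one input.** Let $\psi(x)=\frac1L\sum_{j=0}^{L-1}\mathbb E[\Gamma_j\mid\Gamma_0=x]$, and let $\psi_i$ be its Hermite component of degree $i$. Then $\psi_0=0$ and $\psi_1(x)=Ax$, where $A=\frac1L\sum_{j<L}A_j\succeq\frac{15}{16}\mathrm{Id}$. By (7),
$$\sum_{i\ge2}\|\psi_i\|^2\le\|\psi(\Gamma_0)-\Gamma_0\|^2\le s^2 .$$
The number of updates that follow input $k$ is uniform on $\{0,\dots,L-1\}$. The Markov property and Mehler's formula therefore give
$$\mathbb E[\Gamma\mid z_k=(\omega,\rho)]=\mathbb E[\psi(N^+)\mid\omega,\rho]=\sum_{i\ge1}\rho^i\,\mathbb E[\psi_i(W)\mid\omega].$$
Integrate against $\lambda_n$. Since $W\sim\gamma$, the $\psi_i(W)$ are centered and orthogonal, so (5) yields
$$\int\mathbb E[\Gamma\mid z_k=(\omega,\rho)]\,\lambda_n(d\rho)=A\nu(\omega)+e(\omega),\qquad \mathbb Ee=0,\quad\|e\|\le2n2^{-n}s. \tag{9}$$

**Step 3: linking the chain to the batch.** Fix $\tau\in[0,1]$ and a sign $\sigma$. Independently of $(\boldsymbol\omega,M)$, draw i.i.d. copies $\rho_k$ of $\rho$, fresh samples $\omega_k'\sim p$, and a set $J$ containing each index independently with probability $\tau$. Put
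$$z_k=\begin{cases}(\omega_k,\rho_k)&\text{if }k\in J\text{ and }\lambda_n(\{\rho_k\})\text{ has sign }\sigma,\\(\omega_k',\rho_k)&\text{otherwise.}\end{cases}$$
These inputs are i.i.d. with the required law. Run the chain on them with fresh randomness, and call the output $\Gamma^{\sigma,\tau}$.

Condition on $S$, $J$, the $\rho_k$ and the $q(\omega_k')$. The inputs are then independent, each with its law given its tag. By (6), $\Gamma^{\sigma,\tau}\sim\gamma$ given $S$. Moreover,
$$I(\Gamma^{\sigma,\tau};M\mid S)\le I(\Gamma^{\sigma,\tau};M\mid S,J)\le I(\boldsymbol\omega_J;M\mid S,J)\le\tau b .$$
The first inequality holds because $J$ is independent of $(M,S)$, and the second is data processing. For the third, the samples are independent given $S$, so each fixed $J$ satisfies
$$I(\boldsymbol\omega_J;M\mid S)\le\sum_{k\in J}I(\omega_k;M\mid S,\omega_{<k}).$$
Averaging over $J$ gives the claim.

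Define $F^\tau=a\,\mathbb E[\Gamma^{+,\tau}-\Gamma^{-,\tau}\mid\boldsymbol\omega]$. Each output is independent of $M$ given the batch, so (4) gives
$$\|F^\tau\|_M\le2a\sqrt{2\tau b}. \tag{10}$$

**Step 4: extracting the additive part.** Let $F=F^1$, and let $F=\sum_iF_i$ be its orthogonal Hoeffding decomposition by degree. Then $F_0=0$, and $\|F\|\le2as$ by (8). The function $F^\tau$ is obtained from $F$ by resampling each coordinate with probability $1-\tau$ and averaging. Hence $F^\tau=\sum_i\tau^iF_i$.

To compute $\mathbb E[F\mid\omega_k]$, condition on $\rho_k$. If its sign does not match $\sigma$, the input is fresh and contributes $\mathbb E[\Gamma\mid\rho_k]=0$, by (6). The matching terms for the two signs combine into the integral in (9). Thus
$$F_1=A\,\Sigma\nu+\Sigma e .$$
By (5) and orthogonality,
$$\int x^{-1}F^{x^2}\,\lambda_{n'}(dx)=\sum_{i\ge1}\Big(\int x^{2i-1}d\lambda_{n'}\Big)F_i=F_1+R,\qquad\|R\|\le2n'2^{-n'}\cdot2as .$$
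By (10), the left side has $\|\cdot\|_M$ at most $2n'\cdot2a\sqrt{2b}$. Therefore
$$\|F_1\|_M\le8nn'\big(\sqrt{2b}+2^{-n'}s\big).$$
The lemma follows from $\|\Sigma e\|=\sqrt L\|e\|$ and $\|A^{-1}\|_{\rm op}\le\frac{16}{15}$. ∎

*Proof of Theorem 3.* Apply Lemma 9 repeatedly, with $\zeta_0=\xi$ and $\zeta_{j+1}=\zeta_j'$. Then $\|\zeta_j\|\le2^{-j}\|\xi\|$ and $\xi=2\sum_{j<n_0}\nu_j+\zeta_{n_0}$. Summing the bounds of Lemma 10 gives
$$\|\Sigma\xi\|_M\le26n_0nn'\sqrt b+\big(12n2^{-n}\sqrt L+52nn'2^{-n'}+2^{-n_0}\big)\|\Sigma\xi\| .$$
Choose $n=O(\ell)$, and then $n',n_0=O(\kappa)$, so that each term in parentheses is at most $\eta/3$. ∎

### C. Proofs of Proposition 2 and Theorem 1

*Proof of Proposition 2.* Consider a state $(q,\mathcal U)$ with $D>0$. The *gain* of a move is the decrease in $D$ that it causes. Let $\theta>0$ be the best ratio of gain to added cost.

Adding a unit vector $u\perp\mathcal U$ costs $1$ and gains $L\,\mathbb E\langle u,\xi\rangle^2$. Hence $L\,\mathbb E[\xi\xi^{\mathsf T}]\preceq\theta\,\mathrm{Id}$.

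Next split a set $Q'$ off a cell $Q$, and let $\alpha=p(Q'\mid Q)$. This costs at most $Lp(Q)\alpha\ln(e/\alpha)$ and gains at least $Lp(Q)\alpha|\mathbb E[\xi\mid Q']|^2$. Hence $|\mathbb E[\xi\mid Q']|^2\le\theta\ln(e/\alpha)$. For a unit vector $u$ and $t>0$, the choice $Q'=Q\cap\{\langle u,\xi\rangle>t\}$ gives
$$p(\langle u,\xi\rangle>t\mid Q)\le e^{1-t^2/\theta}.$$
A centered variable with such tails has a subgaussian moment generating function. So $\xi/(C\sqrt\theta)$ is admissible.

Now $\Pi_{\mathcal U^\perp}Z-\Sigma\xi$ is a function of $S$, and $I(\boldsymbol\omega;M\mid S)\le b$. Revealing $S$ and projecting can only reduce the error. Theorem 3 therefore gives
$$D_M\ge\|\Sigma\xi\|^2-\|\Sigma\xi\|_M^2\ge D-\beta\theta-2\eta^2D,\qquad\beta=C\ell^2\kappa^4b .$$
Since $2\eta^2D\le\eta V$, the excess $x=D-D_M-\eta V$ satisfies $\theta\ge x/\beta$.

Run the algorithm while $x>\eta V$. If the best move would gain more than $x$, make it with probability $x/\text{gain}$ and stop. The expected excess is then zero. There are at most $d+|\Omega|$ moves.

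The last move has expected cost at most $\beta$. An earlier move that lowers the excess from $x$ to $x'>\eta V$ costs at most $\beta(x-x')/x\le\beta\ln(x/x')$. Initially $x\le V$, so the total expected cost is at most $\beta(1+\ln(1/\eta))$. The final expected excess is at most $\eta V$. ∎

**Lemma 11.** *A random vector $Y$ in a fixed subspace of dimension $r$ can be sent by $r$ rounded coordinates, with $Cr\ln(1/\eta)$ bits on average. The error is centered given $Y$ and has second moment at most $\eta\|Y\|^2$.*

*Proof.* We may assume $\|Y\|>0$. Round the coordinates in an orthonormal basis, independently and without bias, with step $(\eta\|Y\|^2/r)^{1/2}$. The resulting integers satisfy $\frac1r\sum_j\mathbb Ey_j^2\le1/\eta+1$. Jensen's inequality bounds the code length. ∎

*Proof of Theorem 1.* Take $(q,\mathcal U)$ from Proposition 2 and put $c=\mathbb E[g\mid q]$. A Shannon code sends the labels with at most $LH(q)/\ln2+1$ bits. Apply Lemma 11 to $Y=\Sigma\,\Pi_{\mathcal U}(g-c)$, which satisfies $\|Y\|^2\le V$.

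The resulting error is $-\Sigma\xi$ plus rounding noise. It is centered, and its second moment is at most $D_M+3\eta V$. Replacing $\eta$ by $\eta/3$ changes $\Lambda$ by a constant factor. ∎

### D. Proofs for §4

*Proof of Corollary 4.* Take the same $(q,\mathcal U)$. Using shared randomness, draw independently for each $k$ a sample $\omega_k'$ from $p$ conditioned on the label of $\omega_k$. Use its signals as the $k$-th columns of $\widetilde\Delta$ and $\widetilde X$.

The differences $g(\omega_k)-g(\omega_k')$ are independent and centered, with twice the covariance of $g-\mathbb E[g\mid q]$. Send the projection of their sum onto $\mathcal U$ by Lemma 11. The MSE is at most $2\mathbb E[D]+2\eta V\le2D_M+6\eta V$. Rescale $\eta$. ∎

*Proof of Corollary 5.* Let $M$ be the transcript together with the shared randomness. Given the shared randomness, the probability of a transcript factors into one function of each worker's batch. So the batches remain independent given $M$, and
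$$D\ge\sum_i\|Z_i-\mathbb E[Z_i\mid M]\|^2 .$$
Independence of the batches also gives $\sum_iI(\boldsymbol\omega^{(i)};M)\le b$. Apply Theorem 1 to each worker with independent randomness. (A worker whose batch is independent of $M$ sends nothing.) The errors are independent and centered, so their second moments add. ∎

*Proof of Theorem 6.* Consider pairs $(q,\mathcal F)$, where $\mathcal F\subset\mathcal H$ is a subspace orthogonal to all functions of $q$. Let $\Pi$ be the projection of $\mathcal H$ onto the sum of $\mathcal F$ and the centered functions of $q$. We claim that some random pair with finitely many values satisfies
$$\mathbb E[\dim\mathcal F+LH(q)]\le C\ell^2\kappa^5b,\qquad\bar\Pi:=\mathbb E\Pi\succeq J_M-3\eta\,\mathrm{Id}. \tag{11}$$

The operators $\bar\Pi$ attainable within this budget form a convex set. Suppose the claim fails. Separating $J_M-3\eta\,\mathrm{Id}$ from this set minus the positive semidefinite cone gives a nonzero $T\succeq0$ with
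$$\mathrm{tr}(T\bar\Pi)\le\mathrm{tr}(TJ_M)-3\eta\,\mathrm{tr}\,T$$
for every attainable $\bar\Pi$.

Write $T=\sum_jh_j\otimes h_j$, and apply Proposition 2 to the vector function $h=(h_j)_j$ in place of $g$. Here $V=L\,\mathrm{tr}\,T$ and $D_M=L\,\mathrm{tr}(T(\mathrm{Id}-J_M))$. Put
$$\mathcal F=\{\langle u,h-\mathbb E[h\mid q]\rangle:u\in\mathcal U\}.$$
Every coordinate of $h-\xi$ lies in the range of $\Pi$, so $L\,\mathrm{tr}(T(\mathrm{Id}-\Pi))\le D$. Hence $\mathrm{tr}(T\bar\Pi)\ge\mathrm{tr}(TJ_M)-2\eta\,\mathrm{tr}\,T$. This contradiction proves (11).

Send the labels, and send the batch sums of an orthonormal basis of $\mathcal F$, rounded independently with step $\sqrt{\eta L}$. As in Lemma 11, the rate is at most $C\Lambda b+1$. For every $f\in\mathcal H$, the receiver recovers $\Sigma(\Pi f)$ up to conditionally centered noise of variance at most $\eta L\|f\|^2$. Thus
$$J_{M'}\succeq\bar\Pi-\eta\,\mathrm{Id}\succeq J_M-4\eta\,\mathrm{Id}.$$
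Rescale $\eta$. ∎

*Proof of Theorem 7.* Let $M$ be the given message and $\hat V=\|\hat Z-\mathbb EZ\|^2$. Use (11) with $\eta=\epsilon^2/(100d)$. Put
$$T=\bar\Pi+3\eta\,\mathrm{Id}\succeq J_M,\qquad w_j=T^{-1}(g_j-\mathbb Eg_j),\qquad t_j=\langle w_j,Tw_j\rangle .$$
If $\hat V<\infty$, unbiasedness and Cauchy–Schwarz give
$$Lt_j=\mathrm{Cov}(Z_j,\Sigma w_j)=\mathrm{Cov}\big(\hat Z_j,\mathbb E[\Sigma w_j\mid M]\big)\le\sqrt{\mathrm{Var}(\hat Z_j)\,Lt_j}.$$
Hence $L\sum_jt_j\le\hat V$, which is also true if $\hat V=\infty$.

Use shared randomness to draw the pair $(q,\mathcal F)$ and a uniform coordinate $\iota\in\{1,\dots,d\}$. With operators acting on $w=(w_j)_j$ coordinatewise, define
$$h=\Pi_{\mathcal F}w+3\eta d\,w_\iota e_\iota,\qquad\tilde g=\mathbb E[w\mid q]+h=\Pi w+3\eta d\,w_\iota e_\iota .$$
At every point of $\Omega$, the average of $\tilde g$ over the shared randomness is $Tw=g-\mathbb Eg$. Since $\langle w_j,\bar\Pi w_j\rangle\le t_j$ and $3\eta\|w_j\|^2\le t_j$, the triangle inequality gives
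$$\max\big(\|\Sigma\tilde g\|^2,\|\Sigma h\|^2\big)\le(1+\sqrt{3\eta d})^2\,\hat V,$$
where the norms include the shared randomness.

For each design, $h$ takes values in a subspace of dimension at most $\dim\mathcal F+1$. Use the codewords $c=\mathbb Eg+\mathbb E[w\mid q]$, and send $\Sigma h$ by Lemma 11. The output is $\mathbb EZ+\Sigma\tilde g$ plus rounding noise, so it is unbiased for every batch. Its variance is at most
$$(1+\eta)(1+\sqrt{3\eta d})^2\hat V\le(1+\epsilon)\hat V .$$
Its rate is at most $C\Lambda b+C\ln(1/\eta)+1\le Cb\ln^8(2Ld/\epsilon)$. ∎

### E. Proof of Proposition 8

The sum takes at most $\binom{2d+L}{L}=\exp(O(L\ln\ln L))$ values, which proves the first claim.

For the second, note that $V=L$ and $|\mathbb E[g\mid q]|^2\le\max_\omega p(\omega\mid q)$. By Fano's inequality, the expectation of this maximum is at most $(H(q)+\ln2)/\ln(2d)$. If the MSE is at most $V/2$, then (3) gives
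$$\frac{\mathbb Er}{d}+\frac{\mathbb EH(q)+\ln2}{\ln(2d)}\ge\frac12 .$$
Hence $\mathbb E[r+LH(q)]=\Omega(L\ln L)$. ∎
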